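# A Counting Proof of the LPUCB Regret Bound under a Non-parametric Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wei, Xie, Zheng and Yan proved that their Linear Programming Upper Confidence Bound (LPUCB) policy for dynamic assortment selection has regret at most $4\sqrt{\kappa KT\log 2\kappa T}$, where $T$ is the horizon, $K$ is the capacity and $\kappa\le T$ is the number of customer index sets. We give a short, self-contained proof. A pigeonhole count shows that, apart from a few exceptional periods, at most $\min\{KT,\,4\kappa\log(2\kappa T)/x^2\}$ of the policy's estimation errors exceed $x$. The regret bound is exactly the area under this curve. The area to the left of $x=1$ pays for the errors, and the area to the right pays for the exceptional periods. The policy and the constant are unchanged, and the assumption $\kappa\le T$ is not needed.

**Key words:** Non-parametric choice model; Assortment selection; UCB; Regret; Pigeonhole principle.

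## 1 Introduction

### 1.1 Background and Motivation

A firm that sells substitutable products may know which types of customers exist without knowing how common each type is. A sale does not identify the buyer's type. It only places the buyer in an *index set*, the set of types that would have made the same purchase. Li et al. (n.d.) keep a confidence interval for the probability of each index set and offer the assortment whose revenue could be largest under these intervals. Their main result, Theorem 1 of their paper, bounds the regret of this policy in terms of the number of index sets rather than the number of assortments.

Bounds of this kind are usually proved by adding up the confidence radii of each arm over time and then combining the totals across arms. We show that a single count replaces both operations.

### 1.2 Contributions

The argument keeps the two ingredients common to UCB analyses, concentration and optimism. It is simpler in two respects.

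**1. One count in place of two summation inequalities.** We count the estimation errors above a level $x$, over all periods and index sets together. We need no estimate of $\sum_m m^{-1/2}$, no Cauchy–Schwarz or Jensen inequality, and no classification of assortments by their optimality gaps.

**2. No remainder term and no horizon-wide event.** The first period, first observations and confidence failures are all paid for by the unused part of the same integral. Hence the stated constant appears with no additive term and no separate case for short horizons. The only probabilistic input is a tail bound for one fixed period, which we prove directly.

### 1.3 Organization of the Paper

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the policy and the theorem and compares our argument with the usual one. Section 5 concludes. The Appendix contains the complete proofs, which rely on no result from the cited papers.

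## 2 Literature Review

### 2.1 Non-parametric Choice Models and Assortment Optimization

Farias et al. (2013) model demand by a distribution over preference lists, and Chen and Mišić (2022) by a distribution over decision trees. The learning problem of Li et al. (n.d.) covers both. Their analysis of LPUCB rests on a confidence statement that holds for all periods simultaneously. They describe their proof as treating each index set as an arm and aggregating the resulting bounds. The version available to us contains this description but not the proof itself. We therefore compare our argument with the shortest proof of that form we know, displayed in Section 4.3.

### 2.2 Methodology

With index sets as arms, the problem resembles a stochastic combinatorial semi-bandit. Kveton et al. (2015) obtain the corresponding rate for their UCB algorithm, with leading constant 47, through an infinite cascade of events and a split into large and small gaps. Wang and Chen (2017) avoid the cascade by working directly with the errors of individual arms, as we do. The shortest route we know to a gap-free bound sums the confidence radii arm by arm and applies Cauchy–Schwarz, as Russo and Van Roy (2014) do for finitely many actions.

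Our tools also have precedents. Lemma 1 combines the exponential moment method of Hoeffding (1963) with a union bound over sample sizes, as in Auer et al. (2002). Russo and Van Roy (2014) count the periods with wide confidence intervals in their eluder dimension analysis. Dann et al. (2017) turn counts of $\varepsilon$-suboptimal episodes, valid for all $\varepsilon$, into regret bounds. The closest calculation is that of Sukenik and Merlis (2026, Claim 2), who follow Merlis and Mannor (2021) and integrate the smaller of $T$ and such a count. In analysis, this is Kolmogorov's argument for passing from a weak-type bound to an integral bound.

Our contribution is to apply this calculation to pairs of a period and an index set, where the count is immediate, and to let the tail of the integral absorb all exceptional periods.

## 3 Problem Formulation

### 3.1 Basic Model

There are $n$ products with prices $p_i\in[0,1]$, and a no-purchase option $0$. For a capacity $1\le K\le n$, the feasible assortments are $\mathcal S=\{S\subseteq[n]:|S|\le K\}$. The firm knows a finite set $\mathcal F$ of customer types and the choice $c(S,g)\in S\cup\{0\}$ that type $g$ makes from $S$. Define

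$$
I_{i,S}=\{g\in\mathcal F:c(S,g)=i\},\qquad \mathcal I(S)=\{I_{i,S}:i\in S\},\qquad \mathcal I=\bigcup_{S\in\mathcal S}\mathcal I(S),\qquad \kappa=|\mathcal I|\ge 1 .
$$

For fixed $S$ the sets $I_{i,S}$ are disjoint, so the nonempty ones are distinct.

Let $\Lambda$ be the set of probability distributions on $\mathcal F$, and write $\lambda(I)=\sum_{g\in I}\lambda_g$. In period $t$ the firm offers $S_t$. A type $g_t$ is then drawn from an unknown $\lambda^0\in\Lambda$, independently of $S_t$ and of the past, and the firm sees $c(S_t,g_t)$.

### 3.2 Optimization Problem and Performance Metric

The expected revenue of $S$ under $\lambda$ is $R(S,\lambda)=\sum_{i\in S}p_i\lambda(I_{i,S})\in[0,1]$. Let $S^*$ maximize $R(\cdot,\lambda^0)$ over $\mathcal S$. The regret of a policy $\pi$ is

$$
\mathrm{Reg}^\pi(T,\lambda^0)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=R(S^*,\lambda^0)-R(S_t,\lambda^0)\le 1 .
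$$

Throughout, $L=\log(2\kappa T)$, with the natural logarithm.

## 4 Counting-based Method for Bounding the Regret

### 4.1 Constructing Linear Confidence Space

An index set $I\in\mathcal I$ is *observed* in period $s$ if $I\in\mathcal I(S_s)$. The customer's choice then reveals whether $g_s\in I$. Let $n_t(I)$ be the number of periods $s<t$ in which $I$ is observed, and let $\tilde\lambda_t(I)$ be the fraction of them with $g_s\in I$. If $n_t(I)=0$, the estimate may be any number in $[0,1]$. The confidence space of Li et al. is

$$
\Lambda_t=\left\{\lambda\in\Lambda:\ |\lambda(I)-\tilde\lambda_t(I)|\le\sqrt{\frac{L}{n_t(I)\vee1}}\ \text{ for all } I\in\mathcal I\right\}. \tag{1}
$$

One may also count the no-purchase set $I_{0,S_s}$ as observed when it belongs to $\mathcal I$. The proofs are the same under either convention.

**LEMMA 1.** *For any policy and any fixed period $2\le t\le T$,*

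$$
\mathbb P\{\lambda^0\notin\Lambda_t\}\le\frac1{2\kappa T}.
$$

Because regret is a sum of expectations, this one-period statement is enough. Its proof needs neither stopping times nor a re-indexing of the adaptively collected samples.

### 4.2 LPUCB Algorithm

**Algorithm 1** (LPUCB; Li et al. n.d.)

1. In period 1, offer an arbitrary, possibly random, assortment.
2. In each period $t\ge2$, choose $(S_t,\bar\lambda_t)$ to maximize $R(S,\lambda)$ over $\mathcal S\times\Lambda_t$, and offer $S_t$.

Ties may be broken in any way. If $\Lambda_t$ is empty, any feasible assortment may be offered.

### 4.3 Theoretical Performance

The following is Theorem 1 of Li et al. without the hypothesis $\kappa\le T$.

**THEOREM 1.** *For every $\lambda^0\in\Lambda$, all prices $p_i\in[0,1]$, every capacity $K$ and every $T\ge1$, Algorithm 1 satisfies*

$$
\mathrm{Reg}^\pi(T,\lambda^0)\le4\sqrt{\kappa KT\log2\kappa T}.
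$$

The proof reads the right-hand side as an area. Put

$$
h(x)=\min\left\{KT,\ \frac{4\kappa L}{x^2}\right\},\qquad x>0 .
$$

The two branches meet at $a=2\sqrt{\kappa L/(KT)}$, so

$$
\int_0^\infty h(x)\,dx=aKT+\frac{4\kappa L}{a}=4\sqrt{\kappa KTL}. \tag{2}
$$

Each branch is a count. The policy makes at most $KT$ product offers in all. Each of the $\kappa$ index sets stops producing errors above $x$ once it has been observed $4L/x^2$ times.

For comparison, the usual proof first shows that $\lambda^0$ lies in all the $\Lambda_t$ with probability at least $1-1/T$. It then introduces the number $M_I$ of periods with $I\in\mathcal I(S_t)$, applies optimism, and estimates

$$
\mathrm{Reg}^\pi\le2+2\sqrt L\;\mathbb E\sum_{I}\sum_{m=0}^{M_I-1}\frac1{\sqrt{m\vee1}}\le2+4\sqrt L\;\mathbb E\sum_I\sqrt{M_I}\le2+4\sqrt{\kappa KTL}.
$$

These steps are a regrouping by index set, a series estimate and Cauchy–Schwarz. A further argument must then remove the additive $2$, which comes from the first period and the failure event. That proof is already short, and ours shares its use of optimism. The saving is that these four steps become one count and the identity (2).

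## 5 Concluding Remarks

The regret bound of LPUCB, including its constant, is the area under a curve that bounds the number of large estimation errors. Given concentration and optimism, the only facts used to draw this curve are that an assortment involves at most $K$ index sets and that offering it advances all their counters. We have not considered the subgradient-based algorithms of Li et al., which are separate policies with their own guarantees.

## Appendix: Proofs

### A.1 Proof of Lemma 1

If $X$ is Bernoulli with mean $q$, then

$$
\mathbb E\,e^{\theta(X-q)-\theta^2/8}\le1\qquad\text{for all }\theta\in\mathbb R. \tag{3}
$$

This is Hoeffding's lemma. Indeed, $\psi(\theta)=\log\mathbb E e^{\theta(X-q)}$ has $\psi(0)=\psi'(0)=0$ and $\psi''=u(1-u)\le1/4$, where $u=qe^\theta/(1-q+qe^\theta)$.

Fix $I\in\mathcal I$. Let $Z=n_t(I)\big(\tilde\lambda_t(I)-\lambda^0(I)\big)$, which is the sum of $\mathbf 1\{g_s\in I\}-\lambda^0(I)$ over the periods $s<t$ in which $I$ is observed. Whether $I$ is observed in period $s$ is decided before $g_s$ is drawn. Applying (3) conditionally for $s=t-1,\dots,1$ therefore gives

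$$
\mathbb E\exp\big(\theta Z-\theta^2n_t(I)/8\big)\le1 .
$$

Fix $m\in\{1,\dots,T\}$ and a sign, and take $\theta=\pm4\sqrt{L/m}$. On the event $\{n_t(I)=m,\ \pm Z>\sqrt{mL}\}$ the exponent exceeds $4L-2L=2L$. By Markov's inequality, this event has probability at most $e^{-2L}$.

A constraint in (1) with $n_t(I)=0$ cannot fail, since $T\ge2$ gives $L\ge\log4>1$. Summing over $I$, $m$ and the sign, we obtain $\mathbb P\{\lambda^0\notin\Lambda_t\}\le2\kappa Te^{-2L}=1/(2\kappa T)$. ∎

### A.2 Proof of Theorem 1

Call period $t$ *regular* if $t\ge2$, $\lambda^0\in\Lambda_t$, and $n_t(I)\ge1$ for all $I\in\mathcal I(S_t)$.

*Regular periods cost at most $\int_0^1h$.* To each pair $(t,I)$ with $t$ regular and $I\in\mathcal I(S_t)$, attach the error $e_{t,I}=|\bar\lambda_t(I)-\lambda^0(I)|\in[0,1]$. Since $(S^*,\lambda^0)$ is feasible in the maximization of a regular period,

$$
\Delta_t\le R(S_t,\bar\lambda_t)-R(S_t,\lambda^0)\le\sum_{I\in\mathcal I(S_t)}e_{t,I}.
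$$

Both $\bar\lambda_t$ and $\lambda^0$ lie in $\Lambda_t$, so $e_{t,I}\le2\sqrt{L/n_t(I)}$. Thus $e_{t,I}>x$ forces $1\le n_t(I)<4L/x^2$. Pairs with the same $I$ have different values of $n_t(I)$, so at most $4\kappa L/x^2$ pairs have error above $x$. There are also at most $KT$ pairs altogether. Hence, on every sample path,

$$
\sum_{t\text{ regular}}\Delta_t\le\sum_{(t,I)}e_{t,I}=\int_0^1\#\{(t,I):e_{t,I}>x\}\,dx\le\int_0^1h(x)\,dx. \tag{4}
$$

*The other periods cost at most $\int_1^\infty h$ in expectation.* Each of them is period 1, or one of at most $\kappa$ periods in which some index set is first observed, or a period $t\ge2$ with $\lambda^0\notin\Lambda_t$. By Lemma 1, their expected number is at most $1+\kappa+\frac12\le4\kappa L$, where we use $\kappa\ge1$ and $L\ge\log2>5/8$. Their number is also at most $T\le KT$, and each costs at most 1. Therefore

$$
\mathbb E\sum_{t\text{ not regular}}\Delta_t\le h(1)=\int_1^\infty\frac{h(1)}{x^2}\,dx\le\int_1^\infty h(x)\,dx. \tag{5}
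$$

Adding (4) and (5) and using (2) proves the theorem. ∎

## References

Auer, Peter, Nicolò Cesa-Bianchi, Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 235–256.

Chen, Yi-Chun, Velibor V. Mišić. 2022. Decision forest: A nonparametric approach to modeling irrational choice. *Management Science*, 68 (10), 7090–7111.

Dann, Christoph, Tor Lattimore, Emma Brunskill. 2017. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *Advances in Neural Information Processing Systems*, 30. arXiv:1703.07710.

Farias, Vivek F., Srikanth Jagabathula, Devavrat Shah. 2013. A nonparametric approach to modeling choice with limited data. *Management Science*, 59 (2), 305–322.

Hoeffding, Wassily. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58 (301), 13–30.

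Kveton, Branislav, Zheng Wen, Azin Ashkan, Csaba Szepesvári. 2015. Tight regret bounds for stochastic combinatorial semi-bandits. *International Conference on Artificial Intelligence and Statistics*. arXiv:1410.0949.

Li, Yifan, Hang Wei, Lei Xie, Chaonan Zheng, Houmin Yan. n.d. Dynamic learning and assortment decisions under a non-parametric choice model. Manuscript.

Merlis, Nadav, Shie Mannor. 2021. Lenient regret for multi-armed bandits. *Proceedings of the AAAI Conference on Artificial Intelligence*, 35.

Russo, Daniel, Benjamin Van Roy. 2014. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39 (4), 1221–1243.

Sukenik, Nadav, Nadav Merlis. 2026. Expected sample complexity in multi-armed bandits. arXiv:2610.09929.

Wang, Qinshi, Wei Chen. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *Advances in Neural Information Processing Systems*, 30. arXiv:1703.01610.
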